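# Right on Average, Wrong Right Now: A Short Analysis of Non-Stationary Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Stationary Direct Preference Optimization (NS-DPO) learns from drifting preferences by discounting old comparisons. Son et al. (2025) bound its estimation error and derive a regret of $\tilde O(dB_T^{3/4}n^{-1/4})$ at the current time $T$, where $B_T$ is the variation budget. We show that this theorem cannot be proved as printed. On a two-dimensional example that meets all of its assumptions with $B_T=1$, every algorithm has constant regret. We then give a short, self-contained proof of a corrected theorem, in which one Cauchy–Schwarz inequality replaces the tracking analysis. The published learning term and the published inequality between regret and estimation error are retained. The tracking term is replaced by one that is unimprovable in the worst case. The published bounds follow when the drift is spread evenly, and the published rate holds for arbitrary drift once regret is averaged over evaluation times.

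## 1 Introduction

Direct Preference Optimization (Rafailov et al., 2023) fits a policy to pairwise comparisons through a logistic loss. If the comparisons were collected over a long period, older labels may reflect preferences that are no longer held. NS-DPO (Son et al., 2025) responds by giving each comparison a weight that decays geometrically with its age.

The main theorem of Son et al. is a regret bound for log-linear policies, built on a bound on the estimation error. Both restrict the drift only through its total size. The total does not say when the drift occurs, and a change just before time $T$ cannot be learned. As a result, the estimation bound and the regret rate are false as stated.

In this work we measure drift with the same weights that the loss uses. This gives a true theorem, and it also removes most of the proof.

**Related work.** The closest analysis is that of Son et al., who adapt the weighted bandit argument of Wang et al. (2023). That argument telescopes the drift, exchanges sums and applies a trace bound. Gaps in earlier tracking arguments were found by Zhao & Zhang (2021) and Faury et al. (2021). The gap discussed here is a different one, and we know of no earlier correction of it. Brock & Nagler (2026) study weighted risk minimization in general. They note that predicting the next step requires assumptions on the drift, and for the square loss they bound the drift error by a weighted distance to the current target. Our drift measure is a root-mean-square analogue of theirs.

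Our tools are known. Bounding a Bradley–Terry estimator through strong convexity follows Shah et al. (2016) and Zhu et al. (2023). The Cauchy–Schwarz step is a weighted form of the projection bound that Zanette et al. (2020, Lemma 8) use for misspecified regression. The Gaussian averaging of the noise comes from Hsu et al. (2012). The passage from regret to a quadratic form follows Chowdhury et al. (2024) and Son et al. We prove each of these steps in full. The only concentration results we quote are Hoeffding's lemma and McDiarmid's inequality.

**Main contributions.** We prove corrected estimation and regret bounds (Theorems 1 and 2). Their proofs need no telescoping, trace bound, second weighted covariance matrix, tail theorem for quadratic forms or matrix concentration theorem. We recover the published bounds under an explicit condition, and the published rate on average with no added condition (Corollaries 1–3). Finally, we show that a correction is unavoidable (Theorem 3).

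## 2 Preliminaries

**Policy Class.** Fix features $\phi(x,a)\in\mathbb R^d$ and let $\pi_\theta(a|x)\propto\exp\langle\phi(x,a),\theta\rangle$. The parameter set is $\Theta=\{\theta:\|\theta\|\le W\}$, and the reference policy is $\pi_{\rm ref}=\pi_{\theta_{\rm ref}}$. We write $\|v\|_M^2=v^\top Mv$.

**Dynamic Bradley–Terry Model.** The reward at time $t$ is tied to the optimal parameter $\theta_t^*\in\Theta$ by

$$r(x,a,t)=\tau\log\frac{\pi_{\theta^*_t}(a|x)}{\pi_{\rm ref}(a|x)}+\tau\log Z_t(x),\qquad \tau>0.\tag{1}$$

There are $n$ independent datapoints with fixed time stamps $t_i\in\{1,\dots,T-1\}$. Datapoint $i$ has a prompt $x_i\sim\mathcal X$, two independent responses $a_i,a_i'\sim\pi_{\rm ref}(\cdot|x_i)$, and a label $o_i\in\{0,1\}$. Put

$$\hat\phi_i=\phi(x_i,a_i)-\phi(x_i,a_i'),\qquad h_i(\theta)=\tau\langle\hat\phi_i,\theta-\theta_{\rm ref}\rangle .$$

Given the prompt and responses, $o_i$ has mean $\sigma(h_i(\theta^*_{t_i}))$, where $\sigma$ is the logistic function.

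Let $c>0$ be the infimum of $\dot\sigma(h_i(\theta))$ over all prompts, responses and $\theta\in\Theta$. The supremum is $1/4$, so the non-linearity ratio is $\rho=1/(4c)$. Son et al. denote these by $c_{\sigma,\tau}$ and $R_{\sigma,\tau}$, and omit the shift by $\theta_{\rm ref}$ when defining them.

**Performance Measure.** The objective at time $T$ is

$$\mathcal J_T(\pi)=\mathbb E_x\Big[\mathbb E_{a\sim\pi}\,r(x,a,T)-\tau\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big)\Big].$$

Substituting (1) shows that the regret of a policy $\pi$ is

$$R_T=\mathcal J_T(\pi_{\theta_T^*})-\mathcal J_T(\pi)=\tau\,\mathbb E_x\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\theta_T^*}(\cdot|x)\big).\tag{2}$$

## 3 Discounted Learning Under Drift

**NS-DPO Loss.** For $\gamma\in(0,1)$ and $\lambda>0$, let $w_i=\gamma^{T-1-t_i}$ and

$$\mathcal L(\theta)=-\frac1n\sum_iw_i\Big[o_i\log\sigma(h_i(\theta))+(1-o_i)\log\sigma(-h_i(\theta))\Big]+\frac{\lambda c\tau^2}{2}\|\theta\|^2 .$$

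Errors are measured in the norm of

$$V=\hat\Sigma+\lambda I,\qquad\hat\Sigma=\frac1n\sum_iw_i\hat\phi_i\hat\phi_i^\top .$$

**Estimators.** Son et al. describe their estimator $\tilde\theta_T$ in two ways: as the minimiser of $\mathcal L$ in $\Theta$, and as a projection of the unconstrained minimiser $\hat\theta_T$. The projection minimises $\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\hat\theta_T)\|_{V^{-1}}$ over $\Theta$. Since $\nabla\mathcal L(\hat\theta_T)=0$, the two definitions are

$$\tilde\theta_T\in\arg\min_{\theta\in\Theta}\mathcal L(\theta)\qquad\text{and}\qquad\tilde\theta_T\in\arg\min_{\theta\in\Theta}\|\nabla\mathcal L(\theta)\|_{V^{-1}}.\tag{3}$$

Our results hold for both. Unless stated otherwise, $R_T$ is the regret of $\pi_{\tilde\theta_T}$.

**Discounted Drift.** For $2\le s\le T$, define the effective window $H_s$ and the discounted drift $D_s$ by

$$H_s=\sum_{t=1}^{s-1}\gamma^{s-1-t}=\frac{1-\gamma^{s-1}}{1-\gamma},\qquad D_s^2=\frac1{H_s}\sum_{t=1}^{s-1}\gamma^{s-1-t}\|\theta_s^*-\theta_t^*\|^2 .$$

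Thus $D_T$ is the root-mean-square distance from the current parameter to past ones, weighted as in the loss.

## 4 Theoretical Analysis of Offline NS-DPO

We keep the five assumptions of Son et al. Write $\Delta_t=\|\theta^*_{t+1}-\theta^*_t\|$ and $\Sigma_\pi=\mathbb E_x\mathrm{Cov}_{a\sim\pi(\cdot|x)}[\phi(x,a)]$. This within-prompt covariance is the one their regret proof uses, although their main text pools over prompts. The two agree in our counterexample.

**Assumption 1** (Variation budget). $\sum_{t<T}\Delta_t\le B_T$.

**Assumption 2** (Boundedness). $\|\phi(x,a)\|\le L$ and $\|\theta_t^*\|\le W$.

**Assumption 3** (Identifiability). Each $\theta_t^*$ is the unique optimal parameter, and $\mathbf 1^\top\theta_t^*=0$.

**Assumption 4** (Feature coverage). $\Sigma_{\pi_{\rm ref}}\succ0$. We let $\kappa$ be any constant with $\Sigma_{\pi_\theta}\preceq\kappa\Sigma_{\pi_{\rm ref}}$ for all $\theta\in\Theta$.

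**Assumption 5** (Temporal coverage). Each time $t<T$ has between $\underline m>0$ and $\bar m$ datapoints.

The notation $O(\cdot)$ hides $\tau,\kappa,c,L,W,\underline m,\bar m$ and fixed constants. The notation $\tilde O(\cdot)$ also hides logarithms of $d$, $T$ and $1/\delta$.

**Published Statements.** The estimation theorem of Son et al. asserts that, with probability at least $1-\delta$,

$$\|\tilde\theta_T-\theta^*_T\|_V\le2\sqrt\lambda W+\frac{2C_1}{\tau c}\sqrt{\frac{d+\log(1/\delta)}n}+\frac{16L\rho\bar m}{T(1-\gamma)^{3/2}}\sqrt{\frac{d\bar m}n}\,B_T.\tag{E}$$

Their regret theorem takes $\lambda\ge C\sqrt{d\log(4d/\delta)/n}$ and asserts that, with probability at least $1-2\delta$,

$$R_T\le\frac{\tau\kappa\bar mT(1-\gamma)}{2\underline m(1-\gamma^{T-1})}\|\tilde\theta_T-\theta^*_T\|_V^2.\tag{R1}$$

For $\gamma=1-(B_T/T)^{3/4}$ and $\lambda$ of the order of its threshold, it concludes that

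$$R_T=\tilde O\big(dB_T^{3/4}n^{-1/4}\big).\tag{R2}$$

We prove (R1) below. Section 5 shows that (E) and (R2) fail in general.

### 4.1 Theoretical Results

**Estimation Error.** We treat a stale label as a current label with a biased mean. The error then depends only on the weighted mean square of these biases. The proof is in Appendix A.1.

**Theorem 1** (Estimation error). *Let $\delta\in(0,1]$ and $\lambda>0$. With probability at least $1-\delta$,*

$$\|\tilde\theta_T-\theta^*_T\|_V\le\underbrace{2\sqrt\lambda W+\frac{2}{\tau c}\sqrt{\frac{d+\log(1/\delta)}n}}_{\text{learning}}+\underbrace{4L\rho\sqrt{\frac{\bar mH_T}{n}}\;D_T}_{\text{tracking}} .\tag{4}$$

The learning term is that of (E) with $C_1=1$. The tracking term has no factor $\sqrt d$.

**Regret Bound.** The second theorem converts this error into regret. The proof is in Appendix A.2.

**Theorem 2** (Regret). *Let $\delta\in(0,\frac12]$ and $\lambda\ge4L^2\big(1+\sqrt{\log(1/\delta)}\big)/\sqrt n$. With probability at least $1-2\delta$, inequality (4) holds and*

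$$R_T\le\frac{\tau\kappa n}{4\underline mH_T}\|\tilde\theta_T-\theta_T^*\|_V^2\le\frac{3\tau\kappa}{\underline m}\left[\frac{n\lambda W^2}{H_T}+\frac{d+\log(1/\delta)}{\tau^2c^2H_T}+4L^2\rho^2\bar m\,D_T^2\right].\tag{5}$$

Since $n\le\bar mT$, the first inequality gives (R1) with half its prefactor. The published condition on $\lambda$ implies ours for $C\ge8L^2$, where $L^2$ reflects the scale of the covariance.

**Recovering the Published Bounds.** Neither theorem uses the variation budget. It enters through the next lemma, which is proved with its corollaries in Appendix A.3.

**Lemma 1** (Drift and budget). *For $2\le s\le T$,*

$$D_s\le\min\{B_T,2W\},\qquad D_s\le\sum_{j<s}\gamma^{(s-1-j)/2}\Delta_j .$$

*Consequently $\sum_{s=2}^TD_s\le2B_T/(1-\gamma)$.*

The average of $D_s$ is therefore $O\big(B_T/(T(1-\gamma))\big)$. The published bounds hold when $D_T$ is of this size too.

**Corollary 1** (Published estimation bound). *Statement (E) holds with $C_1=1$ whenever*

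$$D_T\le\frac{4\bar m\sqrt d\,B_T}{T(1-\gamma)}.\tag{6}$$

*Condition (6) holds for every drift path if $T(1-\gamma)\le4\bar m\sqrt d$. It holds for every $\gamma$ if $\max_t\Delta_t\le2\bar m\sqrt d\,B_T/T$.*

**Corollary 2** (Published rate). *Let $0<B_T<T$, $\gamma=1-(B_T/T)^{3/4}$ and $\lambda=C\sqrt{d\log(4d/\delta)/n}$ with a fixed $C\ge8L^2$. Put $\varepsilon=dB_T^{3/4}n^{-1/4}+dn^{-1/2}$. Each of the following holds with probability at least $1-2\delta$.*

1. *For every drift path, $R_T=\tilde O(\varepsilon)+O(D_T^2)$.*
2. *Under (6), $R_T=\tilde O(\varepsilon)$.*
3. *Let $R_s$ be the regret at time $s$ of NS-DPO trained on the $n_s$ datapoints before $s$, with the same $\gamma$ and with $(n_s,\delta/T)$ replacing $(n,\delta)$ in $\lambda$. For every drift path, $\frac1T\sum_{s=2}^TR_s=\tilde O(\varepsilon)$.*

For $B_T\ge T^{-1/3}$, we have $\varepsilon=O(dB_T^{3/4}n^{-1/4})$, the rate in (R2). Up to a constant, this is the regime $1-\gamma^{T-1}\ge\frac12$ in which Son et al. derive it. Their stationary corollary also survives, with a smaller constant.

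**Corollary 3** (Stationary limit). *Fix $T$, $n$ and $\lambda$ as in Theorem 2, and let $B_T\to0$ and $\gamma\to1$. With probability at least $1-2\delta$,*

$$R_T\le\frac{\tau\kappa\bar m}{\underline m}\left(\sqrt\lambda W+\frac1{\tau c}\sqrt{\frac{d+\log(1/\delta)}n}\right)^2+o(1).$$

## 5 A Counterexample

### 5.1 Setup

Take $d=2$, $\tau=W=1$ and a single prompt. The responses are the pairs $(y,z)\in\{\pm1\}^2$, with features

$$\phi(y,z)=ye+ze',\qquad e=\tfrac1{\sqrt2}(1,-1),\quad e'=\tfrac1{\sqrt2}(1,1).$$

Let $\theta_{\rm ref}=0$, so that $\pi_{\rm ref}$ is uniform, $\Sigma_{\pi_{\rm ref}}=I$ and $L=\sqrt2$. Each past time has one datapoint, so we may take $\underline m=1$ and $\bar m=2$.

For $b\in(0,1]$, consider two environments with rewards $r(a,t)=\langle\phi(a),\theta_t^*\rangle$, where

$$\theta^*_1=\dots=\theta^*_{T-1}=0,\qquad\theta_T^*=\pm be .$$

Both satisfy Assumptions 1–5 for any $B_T\ge b$, and both have $D_T=b$.

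### 5.2 Results

**What can any algorithm guarantee?** The two environments generate identically distributed data. Appendix B turns this into the following bounds by a standard two-point argument.

**Theorem 3** (Lower bounds).

*(a) For every algorithm, in one of the two environments, $R_T\ge\log\cosh b\ge D_T^2/3$ with probability at least $1/2$.*

*(b) For every estimator $\tilde\theta$, in one of the two environments, $\|\tilde\theta-\theta_T^*\|_V\ge\sqrt{2H_T/n}\,D_T$ with probability at least $1/4$.*

These match the drift terms of (5) and (4) up to constants.

**Which published statements fail?** Fix $\delta<1/4$ and $b=B_T=1$. Use the published tuning, with $\gamma=1-T^{-3/4}$ and $\lambda$ of order $T^{-1/2}$.

- Statement (R2) says that $R_T\to0$, while part (a) gives $R_T\ge1/3$.
- The three terms of (E) have orders $T^{-1/4}$, $T^{-1/2}$ and $T^{-3/8}$. Since $H_T\sim T^{3/4}$, part (b) gives an error of order at least $T^{-1/8}$.

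Both statements therefore fail for large $T$, whatever their constants.

More generally, let $B_T=T^\beta$ with $-\frac13\le\beta<1$. Taking $b=\min\{1,B_T\}$ shows that no algorithm attains (R2) when $-\frac15<\beta<\frac13$. For the remaining $\beta$, (R2) follows from Corollary 2(1) and $D_T\le\min\{B_T,2W\}$.

**Does it help to observe the change?** Not at this tuning. Appendix B shows that NS-DPO still has constant regret if the change takes place, suddenly or gradually, within the last $o(T^{3/4})$ steps.

**Where does the published proof break?** Its tracking analysis (Appendix D.1.3 of Son et al.) writes a bound as the average of $T$ copies of itself. In the coefficient of $\Delta_t$, it then replaces $\sum_{k=1}^T\gamma^{(T-1)/2}$ by $2\sum_{k=t+1}^T\gamma^{(k-1)/2}$. The $\Delta_t$ are arbitrary, so the replacement must be valid for each $t$. At $t=T-1$ it requires $T\le2$.

In a bandit analysis, the sum over $k$ runs over different evaluation times. This explains why the rate survives on average.

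## 6 Conclusion

The error of NS-DPO is controlled by the gradient of its loss at the current parameter. That gradient has a regularisation part, a noise part and a drift part, and each is bounded in a few lines. The resulting guarantee depends on the discounted drift $D_T$, and this dependence cannot be removed. A variation budget alone yields the published rate on average over time, but not at a prescribed time. We have kept the published tuning throughout and do not claim that it is optimal.

## Appendix Contents

Appendices A.1 and A.2 contain the complete proofs of Theorems 1 and 2. Appendix A.3 proves Lemma 1 and the corollaries. Appendix B treats the counterexample.

## A Offline Learning Analysis

Write $u=\tilde\theta_T-\theta_T^*$ and $g=\nabla\mathcal L$. We use two standard facts.

- **Hoeffding's lemma** (Hoeffding, 1963). If $X$ has mean zero and lies in an interval of length one, then $\mathbb Ee^{sX}\le e^{s^2/8}$ for all real $s$.
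- **McDiarmid's inequality** (McDiarmid, 1989). Let $F$ be a function of $n$ independent variables, and suppose that changing any one of them changes $F$ by at most $\eta$. Then $F\le\mathbb EF+\eta\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

### A.1 Estimation Error

**Bound Decomposition.** On the convex set $\Theta$,

$$\nabla^2\mathcal L(\theta)=\frac{\tau^2}n\sum_iw_i\dot\sigma(h_i(\theta))\hat\phi_i\hat\phi_i^\top+\lambda c\tau^2I\succeq c\tau^2V .$$

Hence

$$c\tau^2\|u\|_V^2\le\langle g(\tilde\theta_T),u\rangle-\langle g(\theta_T^*),u\rangle\le2\|g(\theta_T^*)\|_{V^{-1}}\|u\|_V .\tag{7}$$

The second inequality holds for both estimators in (3). The first satisfies $\langle g(\tilde\theta_T),u\rangle\le0$ by optimality. The second satisfies $\|g(\tilde\theta_T)\|_{V^{-1}}\le\|g(\theta^*_T)\|_{V^{-1}}$ by definition.

Let $\epsilon_i=o_i-\sigma(h_i(\theta^*_{t_i}))$ be the noise of label $i$, and let $b_i=\sigma(h_i(\theta_T^*))-\sigma(h_i(\theta^*_{t_i}))$ be its bias. Then

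$$g(\theta_T^*)=\lambda c\tau^2\theta_T^*-\tau N+\tau S,\qquad N=\frac1n\sum_iw_i\epsilon_i\hat\phi_i,\qquad S=\frac1n\sum_iw_ib_i\hat\phi_i .$$

Since $\|\theta_T^*\|_{V^{-1}}\le W/\sqrt\lambda$, inequality (7) gives

$$\|u\|_V\le2\sqrt\lambda W+\frac2{\tau c}\big(\|N\|_{V^{-1}}+\|S\|_{V^{-1}}\big).\tag{8}$$

**Learning.** Condition on the prompts and responses, and put $\xi=\sqrt n\,V^{-1/2}N$. Hoeffding's lemma, $w_i^2\le w_i$ and $\hat\Sigma\preceq V$ give, for every $v\in\mathbb R^d$,

$$\mathbb Ee^{\langle v,\xi\rangle}\le\exp\Big(\frac1{8n}\sum_iw_i^2\langle V^{-1/2}v,\hat\phi_i\rangle^2\Big)\le e^{\|v\|^2/8}.$$

For an independent $G\sim\mathcal N(0,I_d)$, it follows that

$$\mathbb Ee^{\|\xi\|^2}=\mathbb Ee^{\sqrt2\langle G,\xi\rangle}\le\mathbb Ee^{\|G\|^2/4}=2^{d/2}\le e^d.$$

By Markov's inequality, with probability at least $1-\delta$,

$$\|N\|^2_{V^{-1}}=\frac{\|\xi\|^2}n\le\frac{d+\log(1/\delta)}n.\tag{9}$$

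**Tracking.** For every $v$, the Cauchy–Schwarz inequality gives

$$\langle S,v\rangle\le\Big(\frac1n\sum_iw_ib_i^2\Big)^{1/2}\|v\|_{\hat\Sigma}.$$

Take the supremum over $\|v\|_V\le1$. Since $\sigma$ is $\frac14$-Lipschitz and $\|\hat\phi_i\|\le2L$, we have $|b_i|\le\frac{\tau L}2\|\theta_T^*-\theta^*_{t_i}\|$. Each time has at most $\bar m$ datapoints, so

$$\|S\|_{V^{-1}}\le\Big(\frac1n\sum_iw_ib_i^2\Big)^{1/2}\le\frac{\tau L}2\sqrt{\frac{\bar mH_T}n}\,D_T.\tag{10}$$

Substituting (9) and (10) into (8), with $1/c=4\rho$, proves Theorem 1. ∎

### A.2 Regret Bound

**Regret as a Quadratic Form.** Let $A_x(\theta)=\log\sum_a\exp\langle\phi(x,a),\theta\rangle$. Its gradient and Hessian are the mean and covariance of $\phi(x,\cdot)$ under $\pi_\theta(\cdot|x)$. By Taylor's formula, the KL divergence in (2) equals

$$A_x(\theta_T^*)-A_x(\tilde\theta_T)+\langle\nabla A_x(\tilde\theta_T),u\rangle=\int_0^1(1-s)\,u^\top\nabla^2A_x(\tilde\theta_T-su)\,u\,ds .$$

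Averaging over $x$ and using Assumption 4 gives

$$R_T\le\frac{\tau\kappa}2\,u^\top\Sigma_{\pi_{\rm ref}}u.\tag{11}$$

**Population Covariance.** Let $F=\|\hat\Sigma-\mathbb E\hat\Sigma\|_{\rm F}$, in the Frobenius norm. The $n$ summands of $\hat\Sigma$ are independent and have norm at most $4L^2/n$. Hence $\mathbb EF\le(\mathbb EF^2)^{1/2}\le4L^2/\sqrt n$.

Since $\|pp^\top-qq^\top\|_{\rm F}^2\le\|p\|^4+\|q\|^4$, changing one datapoint changes $F$ by at most $4\sqrt2L^2/n$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$F\le\frac{4L^2}{\sqrt n}\big(1+\sqrt{\log(1/\delta)}\big)\le\lambda .$$

The two responses are independent given the prompt, so $\mathbb E\hat\phi_i\hat\phi_i^\top=2\Sigma_{\pi_{\rm ref}}$. On the event above,

$$V\succeq\mathbb E\hat\Sigma=\frac{2\sum_iw_i}{n}\Sigma_{\pi_{\rm ref}}\succeq\frac{2\underline mH_T}n\Sigma_{\pi_{\rm ref}}.\tag{12}$$

Together, (11) and (12) give the first inequality of (5). The second follows from Theorem 1, a union bound, and $(p+q+r)^2\le3(p^2+q^2+r^2)$. ∎

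### A.3 Complexity Analysis

**Proof of Lemma 1.** The first bound holds because each $\|\theta_s^*-\theta_t^*\|$ is at most $\min\{B_T,2W\}$.

For the second, draw a random time $J<s$ with $\Pr(J=t)=\gamma^{s-1-t}/H_s$. Then $D_s$ is the $L^2$ norm of $\|\theta_s^*-\theta_J^*\|$. Moreover,

$$\|\theta_s^*-\theta_J^*\|\le\sum_{j<s}\Delta_j\mathbf 1\{J\le j\},\qquad\Pr(J\le j)=\gamma^{s-1-j}\frac{H_{j+1}}{H_s}\le\gamma^{s-1-j}.$$

The triangle inequality in $L^2$ gives the second bound. Summing it over $s$ and using $\sum_{l\ge0}\gamma^{l/2}\le2/(1-\gamma)$ gives the last claim. ∎

**Proof of Corollary 1.** Substituting (6) and $H_T\le1/(1-\gamma)$ into (4) gives exactly (E) with $C_1=1$. By Lemma 1, $D_T\le B_T$ and $D_T\le2\max_t\Delta_t/(1-\gamma)$. These give the two sufficient conditions. ∎

**Proof of Corollary 2.** From $\gamma^{s-1}\le e^{-(s-1)(1-\gamma)}\le1/(1+(s-1)(1-\gamma))$, we obtain

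$$\frac1{H_s}\le1-\gamma+\frac1{s-1}.$$

Since $n_s$ is of order $s$, Theorem 2 at time $s$ yields

$$R_s=\tilde O\big(d\sqrt s\,(1-\gamma)+d/\sqrt s\big)+O(D_s^2).\tag{13}$$

Now $\sqrt T(1-\gamma)=B_T^{3/4}T^{-1/4}$, so taking $s=T$ proves part 1.

Under (6), $D_T^2=O(d\sqrt{B_T/T})$. The square root is at most $B_T^{3/4}T^{-1/4}$ if $B_T\ge1$, and at most $T^{-1/2}$ otherwise. This proves part 2.

For part 3, a union bound makes (13) hold for all $s$ at once. Its first term averages to $\tilde O(\varepsilon)$. Lemma 1 gives $D_s\le\min\{B_T,2W\}\le\sqrt{2WB_T}$, and therefore

$$\frac1T\sum_{s=2}^TD_s^2\le\sqrt{2WB_T}\cdot\frac{2B_T}{T(1-\gamma)}=2\sqrt{2W}\,B_T^{3/4}T^{-1/4}.\qquad∎$$

**Proof of Corollary 3.** We have $D_T\le B_T\to0$ and $n/H_T\to n/(T-1)\le\bar m$. Substitute (4) into the first inequality of (5). ∎

## B Analysis of the Counterexample

**Proof of Theorem 3.** The data have the same law in both environments. We may therefore regard the algorithm's output as one random variable, evaluated against two targets.

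(a) We have $\pi_{\pm be}(y,z)=\exp(\pm by)/(4\cosh b)$. For every policy $\pi$, it follows that

$$\mathrm{KL}(\pi\|\pi_{\pm be})=\mathrm{KL}(\pi\|\pi_{\rm ref})\mp b\,\mathbb E_\pi[y]+\log\cosh b.\tag{14}$$

By (2), the two regrets sum to at least $2\log\cosh b$. On every outcome, one of them is thus at least $\log\cosh b$. For one fixed sign, this happens with probability at least $1/2$. Finally, $\log\cosh b\ge\log(1+b^2/2)\ge b^2/3$ for $b\le1$.

(b) We have $\|e\|_{\hat\Sigma}^2=\frac1n\sum_iw_i(y_i-y_i')^2$, where the $(y_i-y_i')^2$ are independent and uniform on $\{0,4\}$. This sum is symmetric about its mean $2H_T/n$, so it is at least $2H_T/n$ with probability at least $1/2$. On that event,

$$\|\tilde\theta-be\|_V+\|\tilde\theta+be\|_V\ge2b\|e\|_V\ge2b\sqrt{2H_T/n}.$$

For one fixed sign, the error is therefore at least $b\sqrt{2H_T/n}$ with probability at least $1/4$. ∎

**An Observed Change.** Keep the published tuning for $B_T=1$, and let $\ell=o(T^{3/4})$. Suppose that $\theta_t^*=0$ for $t<T-\ell$, after which the parameter moves monotonically along the segment from $0$ to $\theta_T^*=e$.

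The data do not depend on $\theta_T^*$, and Theorem 2 does not use the budget. We may therefore apply that theorem to the same path with its last point reset to $0$. This path has $D_T^2\le\ell/H_T\to0$, and the other terms of (5) are $O(T^{-1/4})$. Hence $\mathrm{KL}(\pi_{\tilde\theta_T}\|\pi_{\rm ref})=o(1)$ with probability at least $1-2\delta$.

Pinsker's inequality gives $|\mathbb E_\pi[y]|\le\sqrt{2\,\mathrm{KL}(\pi\|\pi_{\rm ref})}$. By (14), the regret against the true target $e$ is then $\log\cosh1+o(1)$. ∎
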